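# How Much Disagreement Can Arbitrary-Order Majority Vote Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

ABSignSGD-MV updates one block of parameters at a time, in an almost arbitrary order, by a majority vote over the gradient signs of $n$ agents. We determine when the order matters if the agents hold different strongly convex losses. An order is *$\rho$-steady* if each block's number of updates per epoch varies by at most a factor $\rho$.

For odd $n\ge3$, large $\rho$, and Hessians within $\eta$ of the identity, we prove that the largest $\eta$ tolerated in every dimension is $\Theta(1/(\sqrt n\log\rho))$. Below this threshold, with exact gradients, every $\rho$-steady order converges to the same point, up to an error proportional to the step size. Above it, there are quadratic losses on which the order alone sustains oscillations that do not shrink with the step size. At $\eta=O(1/\log\rho)$, three honest agents with a *common minimizer* can be made to diverge. The order can also drive all but a vanishing fraction of their parameters to any prescribed values.

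For a general condition number $\kappa$, we prove a dimension-free sufficient condition: Hessian dissimilarity at most $c/(\sqrt n\,\rho(1+\ln\kappa))$ times the strong convexity constant. We do not know whether this condition is sharp.

## 1 Introduction

ABSignSGD (Anonymous) combines sign updates (Bernstein et al., 2018) with block-coordinate training. It only requires each block to be visited once in every $B$ steps, and it uses this freedom to favor layers that are cheap to differentiate. Its distributed version, ABSignSGD-MV, aggregates signs by majority vote. The analysis treats the order as a free design choice. It assumes that every agent reports the sign of one common gradient with probability above $1/2$.

That assumption generally fails once agents hold different data. The vote then follows the coordinate-wise median of their gradients, which need not be the gradient of any function. Each move is approved by a majority, but different moves are approved by different majorities. Whoever chooses the order may therefore influence the result. Three lines of work bear on this question.

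**(i) Majority vote in learning.** Bernstein et al. (2019), Safaryan & Richtárik (2021) and Paz et al. (2026) analyze votes whose honest participants estimate a common gradient. For heterogeneous data, Chen et al. (2020) identify the connection with the median and bound the error through the gap between median and mean. They reduce that gap by injecting noise. These analyses update all coordinates together.

**(ii) Iterations in arbitrary order.** The classical sufficient condition is contraction in a maximum norm (Chazan & Miranker, 1969; Bertsekas & Tsitsiklis, 1989). For Hessians within $\eta$ of the identity in operator norm, it guarantees convergence of the underlying relaxation only for $\eta<1/\sqrt d$. Logarithmic losses are known for a single cyclic sweep (Oswald, 1994), through triangular truncation (Kwapień & Pełczyński, 1970). That argument does not cover nonlinear fields with repeated, irregular visits.

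**(iii) Agenda control.** McKelvey (1976) showed that an agenda setter who may propose arbitrary alternatives can typically lead majority rule anywhere. Voting on one coordinate at a time is the classical remedy (Kramer, 1972; Shepsle, 1979). When preferences are separable, its outcome is the coordinate-wise median, whatever the order.

ABSignSGD-MV is a process of the last kind, and its scheduler is the agenda setter. We quantify how far the remedy extends beyond exactly isotropic losses.

**Table 1:** Dissimilarity $\delta/\mu$ under Assumption 3.1. Here $c$ is a universal constant, and "isotropic" means that the reference loss is $\frac\mu2\|x\|^2$.

| Result | Reference loss | Dissimilarity | Conclusion |
|---|---|---|---|
| Maximum-norm argument | isotropic | $<1/\sqrt d$ | relaxation converges |
| Theorem 3.4(i) | condition number $\kappa$ | $\le c/(\sqrt n\rho(1+\ln\kappa))$ | every $\rho$-steady order converges |
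| Theorem 3.4(ii) | isotropic | $\le c/(\sqrt n(1+\ln\rho))$ | every $\rho$-steady order converges |
| Theorem 3.5(a), large $\rho$ | isotropic | $140/\ln\rho$ | can diverge despite a common minimizer |
| Theorem 3.5(b), large $\rho$ | isotropic | $140/(\sqrt n\ln\rho)$ | can oscillate forever |

### 1.1 Contributions

(i) We prove that the unmodified algorithm converges on heterogeneous, strongly convex losses with similar Hessians, with no sign-agreement assumption. The local minimizers may be arbitrarily far apart, and the similarity condition does not involve the dimension. The error has terms for the step size and for gradient noise.

(ii) For nearly isotropic losses and large $\rho$, we show that the tolerance $1/(\sqrt n\log\rho)$ is optimal up to a universal constant, jointly in $n$ and $\rho$. Beyond it, we construct quadratic instances on which the scheduler has control of McKelvey's kind.

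(i) and (ii) together separate *bias* from *irregularity*. The depth-biased rule of ABSignSGD is $2$-steady however strong its bias is. The tolerance is lost only when the update frequencies change over time.

## 2 Algorithm and Setting

### 2.1 Problem Setting

An odd number $n$ of agents hold differentiable losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. The coordinates are partitioned into blocks $\pi_1,\dots,\pi_N$.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. The letter $C$ denotes a universal constant that may change between lines, and $\operatorname{sign}(0)=0$.

### 2.2 ABSignSGD-MV and the Median Gradient

At step $t$, the scheduler selects a block $b_t$. Agent $j$ then computes an estimate $g_j^t$ of $\nabla f_j(x^t)$, and

$$x_i^{t+1}=x_i^t-\alpha\operatorname{sign}\Big(\sum_{j=1}^n\operatorname{sign}(g^t_{j,i})\Big),\qquad i\in\pi_{b_t}.\tag{1}$$

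The other coordinates are unchanged. Define the coordinate-wise medians

$$m(x)=\operatorname{med}_j\nabla f_j(x),\qquad \hat m^t=\operatorname{med}_j g_j^t.$$

The vote in (1) equals $\operatorname{sign}(\hat m^t_i)$ whenever $\hat m_i^t\ne0$. We call a zero of $m$ a *voting equilibrium*.

#### 2.2.1 Measuring the Irregularity of an Order

**Definition 2.1.** An order is *$\rho$-steady* if it can be cut into consecutive epochs, and there are constants $c_1,\dots,c_N\ge1$, such that every epoch updates block $b$ between $c_b$ and $\rho c_b$ times. We write $\omega=\rho\max_b c_b$, and $x^{(k)}$ for the iterate at the start of epoch $k$.

Three cases are of particular interest.

- Cyclic order and full updates ($N=1$) are $1$-steady.
- The depth-biased rule updates block $b$ at virtual times $\tau_b,2\tau_b,\dots$. A half-open interval of length $\tau_{\max}$ contains $\lfloor\tau_{\max}/\tau_b\rfloor$ or $\lceil\tau_{\max}/\tau_b\rceil$ of these times. The rule is therefore $2$-steady.
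- An order that visits every block in every $B$ consecutive steps is $B$-steady, with $c_b=1$. Conversely, a $\rho$-steady order with $c_b=1$ has update interval at most $2N\rho$.

#### 2.2.2 Practical Considerations: Scope and Limitations

The results concern strongly convex losses and worst-case orders, and we report no experiments. The harmful orders are built with knowledge of the losses. The constants are not optimized, and Theorem 3.5 needs a very large $\rho$, so it establishes a scaling law and does not predict failure at practical settings. Our sharpness claim concerns the tolerance for nearly isotropic losses. It does not extend to the error terms in (2).

## 3 Theoretical Analysis

### 3.1 Assumptions

**Assumption 3.1 (Similar Losses).** *There is a $\mu$-strongly convex, $L$-smooth reference function $f$ such that every $\nabla f_j-\nabla f$ is $\delta$-Lipschitz. We put $\kappa=L/\mu$.*

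This is the Hessian dissimilarity condition of federated optimization (Karimireddy et al., 2020). It places no restriction on the linear terms of the local losses.

**Assumption 3.2 (Gradient Noise).** *Conditionally on the past and on $b_t$, we have $\mathbb E|\hat m_i^t-m_i(x^t)|\le\sigma_i$ for $i\in\pi_{b_t}$. We put $\sigma=\sum_i\sigma_i$.*

If each agent has mean squared error at most $s_i^2$ in coordinate $i$, this holds with $\sigma_i=\sqrt n\,s_i$. Exact local gradients give $\sigma=0$.

**Assumption 3.3 (Steady Order).** *The order may depend on the past. It is $\rho$-steady on every run, with fixed constants $c_b$.*

### 3.2 Convergence Results

**Theorem 3.4 (Convergence under Every Steady Order).** *There are universal constants $c,C>0$ with the following property. Let Assumptions 3.1–3.3 hold, and suppose that either*

$$\text{(i)}\quad \delta\le\frac{c\mu}{\sqrt n\,\rho\,(1+\ln\kappa)},\qquad\text{or}\qquad\text{(ii)}\quad f=\tfrac\mu2\|x\|^2,\ \ L=\mu,\ \ \delta\le\frac{c\mu}{\sqrt n\,(1+\ln\rho)}.$$

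*Then there is a unique voting equilibrium $x^\circ$, and $\|x-x^\circ\|\le2\|m(x)\|/\mu$ for all $x$. Let $D=\|x^0-x^\circ\|_\infty$. For every $\alpha>0$ and every positive integer $K\ge D/\alpha$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|m(x^{(k)})\|_1\le C\omega\Big(\frac{LdD^2}{\alpha K}+\alpha Ld\,\omega\sqrt N+\sigma\Big).\tag{2}$$

*With exact gradients, also*

$$\limsup_{t\to\infty}\|x^t-x^\circ\|_\infty\le C\alpha\,\kappa^2\omega^4d^2\sqrt N.\tag{3}$$

With $\alpha$ proportional to $K^{-1/2}$, bound (2) gives the rate $O(K^{-1/2})$ up to the noise term.

If the agents share a minimizer, it equals $x^\circ$. In general, at least half of any $n$ numbers are as large in absolute value as their median. The minimizer $x^*$ of the average loss therefore satisfies

$$\|x^\circ-x^*\|^2\le\frac8{\mu^2n}\sum_j\|\nabla f_j(x^*)\|^2.$$

The next result shows what happens beyond condition (ii).

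**Theorem 3.5 (The Order Controls the Outcome).** *There is a universal $\rho_0$ such that the following holds for every integer $\rho\ge\rho_0$ and every odd $n\ge3$. Put $q=\lceil\rho^{1/4}\rceil$. In both parts, gradients are exact, there are $N=\rho+q$ blocks, and the orders are $\rho$-steady with $c_b=1$. All runs start from a point with $\|x^0\|_\infty=3\alpha\rho$.*

*(a) There are $n$ strongly convex quadratics on $\mathbb R^{3q+\rho}$, all minimized at $0$, with*

$$\|\nabla^2f_j-I\|\le\frac{140}{\ln\rho},$$

*such that for every $\alpha>0$:*

- *some order gives $\|x^t\|\to\infty$;*
- *for every $z\in\mathbb R^\rho$, some order reaches an iterate whose last $\rho$ coordinates are within $\alpha/2$ of $z$ in $\ell_\infty$.*

*(b) For every $Z>0$, there are $n$ strongly convex quadratics on $\mathbb R^{nq+\rho}$ with*

$$\|\nabla^2f_j-I\|\le\frac{140}{\sqrt n\ln\rho},$$

*such that for every $\alpha\le Z/\rho$:*

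- *some order makes one coordinate exceed $Z$ and fall below $-Z$ infinitely often;*
- *every target with $\|z\|_\infty\le Z$ can be reached as in (a).*

The failure in (a) needs both voting and irregularity. Take $n=3$ and $\rho$ large. On the same losses, the cyclic and depth-biased orders converge by Theorem 3.4(ii). Taking the sign of the averaged gradient also converges under every steady order, by Theorem 3.4(i) with one agent and $\delta=0$.

Call $\eta$ *safe* for $(n,\rho)$ if the following holds in every dimension, for every partition, and for all $C^2$ losses with $\|\nabla^2f_j-I\|\le\eta$. There is a point $x^\circ$ such that every $\rho$-steady run with exact gradients satisfies $\limsup_t\|x^t-x^\circ\|=O(\alpha)$. The implied constant may depend on the instance and on $\omega$.

**Corollary 3.6 (Sharp Tolerance).** *For odd $n\ge3$ and integers $\rho\ge\rho_0$, the supremum of the safe values is*

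$$\Theta\Big(\frac1{\sqrt n\,\ln\rho}\Big),$$

*with universal constants. For the class of orders with update interval $B\ge4\lceil\rho_0\rceil^2$, the corresponding supremum is $\Theta(1/(\sqrt n\ln B))$.*

*Proof.* Combine Theorem 3.4(ii) with the oscillation in Theorem 3.5(b), whose size does not shrink with $\alpha$. For update interval $B$, apply the first with $\rho=B$ and the second with $\rho=\lfloor\sqrt B/2\rfloor$. The latter orders have interval at most $2N\rho\le4\rho^2\le B$. ∎

### 3.3 Why a Logarithm Appears

The median field is a gradient plus a small Lipschitz field. Votes decrease the potential of the gradient part, while the remainder can supply energy along loops.

We measure the trajectory in the Sobolev seminorm of order $1/2$ in time. This seminorm bounds the energy supplied, and it behaves well under Euclidean Lipschitz maps. Its square is also a sum over coordinates, so the comparison with the dissipated energy becomes a scalar inequality. That inequality is Lemma A.4, the main step of the proof.

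A coordinate that lags by a distance $\lambda$ closes the gap in a time that the scheduler can vary by a factor $\rho$. Only $O(\log\rho)$ dyadic time scales are therefore available for each $\lambda$. The Hilbert matrix in Appendix B uses all of them.

## 4 Conclusion

For heterogeneous agents, the block order can decide what majority vote computes. For nearly isotropic losses, the tolerated dissimilarity is of order $1/(\sqrt n\log\rho)$, and fixed biases in the update frequencies cost only a constant factor in it. For general condition numbers, our sufficient condition decays like $1/\rho$ and our obstruction like $1/\log\rho$. Closing this gap remains open, as does treating nonconvex losses.

## References

Anonymous. Arbitrary-order block SignSGD for memory-efficient LLM fine-tuning. Manuscript under review.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

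J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

D. Bertsekas and J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

J. Douglas. Solution of the problem of Plateau. *Transactions of the AMS*, 33, 1931.

A. Garsia, E. Rodemich, and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal*, 20, 1970.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

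G. Kramer. Sophisticated voting over multidimensional choice spaces. *Journal of Mathematical Sociology*, 2, 1972.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

R. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 12, 1976.

P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52, 1994.

H. Paz, A. Danjou, and E. M. El Mhamdi. Robust binary-compressed communication in distributed learning and the optimality of SignSGD. arXiv:2612.02170, 2026.

M. Safaryan and P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

K. Shepsle. Institutional arrangements and equilibrium in multidimensional voting models. *American Journal of Political Science*, 23, 1979.

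## A Convergence Proof

Put $\bar\delta=\sqrt n\,\delta$, $\bar\mu=\mu/2$ and $\bar L=2L$. We take $c\le1/2$, so that $\bar\delta\le\mu/2$ in both cases of Theorem 3.4.

### A.1 Auxiliary Lemmas

**Lemma A.1 (Median field).** *The field $m-\nabla f$ is $\bar\delta$-Lipschitz. Hence $m$ is $\bar\mu$-strongly monotone and $\bar L$-Lipschitz. It has a unique zero $x^\circ$, and $\bar\mu\|x-x^\circ\|\le\|m(x)\|$.*

*Proof.* We have $m-\nabla f=\operatorname{med}_j(\nabla f_j-\nabla f)$. For real numbers,

$$|\operatorname{med}_ja_j-\operatorname{med}_jb_j|^2\le\max_j|a_j-b_j|^2\le\sum_j|a_j-b_j|^2.$$

Summing over coordinates proves the first claim, and the second follows from it. The map $x\mapsto x-(\bar\mu/\bar L^2)m(x)$ is then a contraction, which gives the unique zero. The last claim follows from strong monotonicity and Cauchy–Schwarz. ∎

From now on, translate so that $x^\circ=0$. Define

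$$\Phi(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle,\qquad e=m-\nabla\Phi.$$

Then $\Phi\ge0=\Phi(0)$, and $e$ is $\bar\delta$-Lipschitz with $e(0)=0$.

For a finitely supported scalar or vector sequence $(u_k)_{k\in\mathbb Z}$, let

$$\mathcal E(u)=\sum_{s<t}\frac{\|u_t-u_s\|^2}{(t-s)^2}.$$

This is a discrete form of the energy of Douglas (1931). It is finite and additive over coordinates, and $\mathcal E(e(u))\le\bar\delta^2\mathcal E(u)$. The next lemma is the classical fact that this energy controls enclosed area, with a cutoff added.

**Lemma A.2 (Work inequality).** *Let $u,v$ be finitely supported, with $u_k=0$ for $k\le0$. Let $M\ge1$ be an integer and $\chi_k=\min\{1,(1-k/M)_+\}$. Then*

$$\Big|\sum_k\chi_k\langle u_k,v_{k+1}-v_k\rangle\Big|\le\sqrt{6\,\mathcal E(u)\,\mathcal E(v)}.$$

*Proof.* By Parseval's identity, $\mathcal E(u)=\frac1{2\pi}\int_{-\pi}^\pi\|\hat u(\theta)\|^2w(\theta)\,d\theta$, where

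$$w(\theta)=\sum_{h\ge1}\frac{2-2\cos h\theta}{h^2}=\pi|\theta|-\frac{\theta^2}2\ge|\theta|\ge|e^{\mathrm i\theta}-1|.$$

Parseval and Cauchy–Schwarz therefore bound the sum by $\sqrt{\mathcal E(\chi u)\mathcal E(v)}$.

For $s<t$,

$$\|\chi_tu_t-\chi_su_s\|\le\|u_t-u_s\|+|\chi_t-\chi_s|\,\|u_s\|.$$

The last term vanishes unless $1\le s<M$. Since $\sum_{h\ge1}\min(1,h/M)^2/h^2\le2/M$, we get

$$\mathcal E(\chi u)\le2\mathcal E(u)+\frac4M\sum_{1\le s<M}\|u_s\|^2.$$

The pairs with one nonpositive index show that $\mathcal E(u)\ge\sum_{s\ge1}\|u_s\|^2/s$. Thus $\mathcal E(\chi u)\le6\mathcal E(u)$. ∎

The next two lemmas bound the energy of a path by its weighted residuals.

**Lemma A.3 (General reference loss).** *Let $(X_k)$ be finitely supported in $\mathbb R^d$, with $|X_{k+1,i}-X_{k,i}|\le v_i$ for all $k$, where $v_i>0$. Then*

$$\mathcal E(X)\le\frac{C(1+\ln\kappa)}\mu\sum_{k,i}v_i|m_i(X_k)|.$$

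*Proof.* Fix $s<t$, and put $h=t-s$, $a=X_t-X_s$ and $b=m(X_t)-m(X_s)$. Define

$$\varphi_{i,h}(z)=\min\{z^2/\bar\mu,\ v_ihz,\ \bar L^2v_i^2h^2/\bar\mu\}.$$

Since $|a_i|\le v_ih$, we have

$$a_ib_i\le\frac{\bar\mu}4a_i^2+\frac{\bar\mu}{4\bar L^2}b_i^2+\varphi_{i,h}(|b_i|).$$

The first and third entries of the minimum come from Young's inequality, and the second is immediate. Sum over $i$, and use $\langle a,b\rangle\ge\bar\mu\|a\|^2$ and $\|b\|\le\bar L\|a\|$. This gives

$$\frac{\bar\mu}2\|a\|^2\le\sum_i\varphi_{i,h}(|b_i|)\le4\sum_i\Big(\varphi_{i,h}(|m_i(X_s)|)+\varphi_{i,h}(|m_i(X_t)|)\Big).$$

The function $h\mapsto\varphi_{i,h}(z)/h^2$ is nonincreasing. Its sum over $h\ge1$ is at most its integral over $(0,\infty)$, which equals $2v_iz(1+\ln(\bar L/\bar\mu))$. Dividing by $h^2$ and summing over $s<t$ finishes the proof. ∎

The proof of the following lemma uses chaining of averages, as in Garsia, Rodemich & Rumsey (1970). It also sums over dyadic levels, as in capacitary inequalities (Maz'ya, 2011).

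**Lemma A.4 (Logarithmic inequality).** *Let $x,y$ be finitely supported real sequences, and put $p=x-y$. Suppose that $|x_{k+1}-x_k|\le\nu_k$ and $1\le\nu_k\le\rho$ for all $k$. With $\ell=1+\ln\rho$,*

$$\mathcal E(x)\le C\ell\sum_k\nu_k|p_k|+C\ell^2\mathcal E(y).$$

*By homogeneity, the same holds when $c_0\le\nu_k\le\rho c_0$ for some $c_0>0$.*

*Proof.* Define a clock by $\tau_0=0$ and $\tau_{k+1}-\tau_k=\nu_k$. Put

$$G_s=\sum_{t\ne s}\frac{\min(|\tau_t-\tau_s|,|p_s|)^2}{(t-s)^2},\qquad r_s=\sum_{t\ne s}\frac{(y_t-y_s)^2}{(t-s)^2}.$$

Then $\sum_sr_s=2\mathcal E(y)$. The increment $|x_t-x_s|$ is bounded both by $|\tau_t-\tau_s|$ and by $|p_s|+|p_t|+|y_t-y_s|$. Hence

$$\mathcal E(x)\le3\mathcal E(y)+3\sum_sG_s.\tag{4}$$

We also have

$$G_s\le2\int_0^\infty\min(\rho,|p_s|/h)^2\,dh=4\rho|p_s|.$$

The times with $r_s\ge\rho|p_s|$ therefore contribute at most $8\mathcal E(y)$ to $\sum_sG_s$. Every other time belongs to one of the finite sets

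$$A_\lambda=\{s:\lambda<|p_s|\le2\lambda,\ r_s<\rho|p_s|\},\qquad\lambda\in2^{\mathbb Z}.$$

Cover $A_\lambda$ greedily by disjoint integer intervals. Each interval $J$ starts at the first uncovered $s\in A_\lambda$ and ends at the last $t$ with $\tau_t-\tau_s\le\lambda/4$. Then

$$|J|\le\lambda/4+1,\qquad\sum_{k\in J}\nu_k>\lambda/4.\tag{5}$$

Let $n_\lambda$ be the number of these intervals.

*Step 1: each interval contributes at most $C\ell\lambda^2$.* Let $J$ start at $s$, and let $\phi_k$ be $\tau_k-\tau_s$ clipped to $[-2\lambda,3\lambda]$. The sequence $\phi$ is nondecreasing. Its increments are at most $\rho$, and its total increase is $5\lambda$. For $k\in J$ and every $t$,

$$\min(|\tau_t-\tau_k|,2\lambda)\le|\phi_t-\phi_k|.$$

For $h\ge1$ and either choice of sign,

$$\sum_{k\in J}(\phi_{k\pm h}-\phi_k)^2\le\min\big\{5\lambda h\min(5\lambda,\rho h),\ 25\lambda^2|J|\big\}.$$

Divide by $h^2$ and sum over $h$. By the first bound, the terms with $h\le\lambda$ total at most

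$$5\lambda\int_0^\lambda\min(5\lambda/h,\rho)\,dh\le25\ell\lambda^2.$$

By the second bound and (5), the terms with $h>\lambda$ total at most $100\lambda^2$. This includes the case $\lambda<1$, where $|J|=1$. Therefore

$$\sum_{s\in A_\lambda}G_s\le C\ell\lambda^2n_\lambda.\tag{6}$$

*Step 2: counting the intervals.* We show that

$$\sum_\lambda\lambda^2n_\lambda\le C\sum_k\nu_k|p_k|+C\ell\,\mathcal E(y).\tag{7}$$

Call an interval $J$ at level $\lambda$ *dissipative* if $|p_k|+r_k/\rho\ge\lambda/4$ for all $k\in J$. By (5), $\lambda^2\le4\lambda\sum_{k\in J}\nu_k$. The intervals at each level are disjoint, so the dissipative ones contribute at most

$$4\sum_k\nu_k\sum_{\lambda\le4(|p_k|+r_k/\rho)}\lambda\le32\sum_k\nu_k|p_k|+64\,\mathcal E(y).$$

Now let $J$ start at $s$ and contain a time $u$ with $|p_u|+r_u/\rho<\lambda/4$. Then $u>s$, both $r_s$ and $r_u$ are below $2\rho\lambda$, and

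$$|y_u-y_s|\ge|p_s|-|p_u|-|x_u-x_s|>\lambda/2.$$

Put $I_0=[s,u]$, and let $I_{j+1}$ consist of the first $\lceil|I_j|/2\rceil$ points of $I_j$. Stop at the first index $j_*$ with $|I_{j_*}|-1\le\lambda/(128\rho)$. The quantity $|I_j|-1$ starts at no more than $\lambda/4$ and at least halves at each step, so $j_*\le6\ell$.

Write $\bar y_I$ for the average of $y$ on $I$. By Jensen's inequality,

$$|y_s-\bar y_{I_{j_*}}|^2\le(|I_{j_*}|-1)\,r_s\le\lambda^2/64.$$

The same estimate holds at $u$ for the chain of final segments. One of the two chains, again denoted $(I_j)$, must therefore satisfy

$$\frac\lambda8\le\sum_{j<j_*}|\bar y_{I_{j+1}}-\bar y_{I_j}|\le\sum_{j<j_*}\frac1{|I_j||I_{j+1}|}\sum_{a\in I_j,\ b\in I_{j+1}}|y_a-y_b|.$$

The pairs with $|y_a-y_b|\le\lambda/(96\ell)$ contribute at most $\lambda/16$ in total. A fixed pair $a\ne b$ has total weight at most $C/(a-b)^2$. Indeed, $|I_{j+1}|\ge|I_j|/2$, and the relevant values of $|I_j|-1$ are at least $|a-b|$ and grow geometrically as $j$ decreases. Hence

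$$\lambda^2\le C\lambda\sum_{a<b,\ a,b\in J}\frac{|y_a-y_b|}{(b-a)^2}\,\mathbf 1\{\lambda<96\ell|y_a-y_b|\}.$$

Sum over the disjoint intervals at each level, and then over $\lambda$. For a fixed pair, the admissible dyadic values of $\lambda$ sum to at most $192\ell|y_a-y_b|$. The total is at most $C\ell\,\mathcal E(y)$, which proves (7).

Combining (4), (6) and (7) proves the lemma. ∎

### A.2 Proof of Theorem 3.4

Lemma A.1 gives the statements about $x^\circ$. Replacing $x$ by $x/\alpha$ and each loss by $\alpha^{-2}f_j(\alpha\,\cdot)$, we may assume that $\alpha=1$. This preserves $\mu,L,\delta$ and divides $D,\sigma,m$ by $\alpha$. For $i\in\pi_b$, write $c_{(i)}=c_b$.

**A path that starts at the equilibrium.** Let $R=\lceil D\rceil$, and define

$$X_k=0\quad(k\le0),\qquad X_k=\tfrac kRx^0\quad(0<k\le R),\qquad X_{R+k}=x^{(k)}\quad(k\ge0).$$

Put $m_k=m(X_k)$ and $\Delta_k=X_{k+1}-X_k$. For $k\ge R$, let $a_{k,i}$ be the number of updates of coordinate $i$ in the corresponding epoch. For $0\le k<R$, put $a_{k,i}=c_{(i)}$. In all cases,

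$$|\Delta_{k,i}|\le a_{k,i},\qquad1\le c_{(i)}\le a_{k,i}\le\rho c_{(i)}\le\omega.$$

We will bound

$$P(T)=\sum_{0\le k<T}\sum_ia_{k,i}|m_{k,i}|.$$

Since $\|m_k\|_1\le\bar Ld\omega k$, we have the crude bound $P(T)\le\bar Ld\omega^2T^2$.

**Dissipation.** Suppose that coordinate $i$ moves by $s\in\{-1,0,1\}$ at a step $t$ of the epoch that starts at $X_k$. Then

$$m_{k,i}\,s\le-|m_{k,i}|+2|m_{k,i}-\hat m_i^t|.$$

Indeed, either $|m_{k,i}-\hat m^t_i|<|m_{k,i}|$ and $s=-\operatorname{sign}(m_{k,i})$, or the right side is at least $|m_{k,i}|$.

Within the epoch, $\|x^t-X_k\|\le\omega\sqrt d$. The differences $|m_i(X_k)-m_i(x^t)|$, summed over all updated coordinates and all steps of the epoch, are thus at most

$$\omega\sum_b\sqrt{|\pi_b|}\cdot\bar L\omega\sqrt d\le\bar L\omega^2d\sqrt N.$$

The first $M$ epochs use only the first $\lfloor\omega M\rfloor$ updates of each block. Their noise terms $|m_i(x^t)-\hat m_i^t|$ therefore have expected sum at most $\omega M\sigma$.

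For $k<R$, we simply use

$$\sum_ia_{k,i}|m_{k,i}|+\langle m_k,\Delta_k\rangle\le2\omega\|m_k\|_1\le2\omega\bar LdR.$$

Altogether, there are $z_k\ge0$ such that

$$\sum_ia_{k,i}|m_{k,i}|\le-\langle m_k,\Delta_k\rangle+z_k,\tag{8}$$

and their partial sums $S(M)=\sum_{k<M}z_k$ satisfy

$$\mathbb E\,S(M)\le2\omega\bar LdR^2+2M\big(\bar L\omega^2d\sqrt N+\omega\sigma\big).\tag{9}$$

**Energy balance.** Since $\Phi$ is $L$-smooth,

$$-\langle m_k,\Delta_k\rangle\le\Phi(X_k)-\Phi(X_{k+1})+\tfrac L2\omega^2d-\langle e(X_k),\Delta_k\rangle.$$

Let $M=2T$. Multiply (8) by $\chi_k=1-k/M$ and sum over $0\le k<M$. The terms involving $\Phi$ have a nonpositive sum, because $\Phi\ge0=\Phi(X_0)$ and $\chi$ decreases to $0$. Hence

$$\tfrac12P(T)\le S(2T)+L\omega^2dT+|W|,\qquad W=\sum_{0\le k<M}\chi_k\langle e(X_k),\Delta_k\rangle.\tag{10}$$

**Bounding the work.** Reflect the path at time $M$, setting $Y_k=X_{\min(k,\,2M-k)}$. This sequence is finitely supported. Lemma A.2, applied to $e(Y)$ and $Y$, gives

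$$|W|\le\sqrt6\,\bar\delta\,\mathcal E(Y).\tag{11}$$

Define

$$\nu_{k,i}=a_{0,i}\ \ (k\le0),\qquad\nu_{k,i}=\max(a_{k-1,i},a_{k,i})\ \ (0<k<M),\qquad\nu_{M,i}=a_{M-1,i},$$

and reflect $\nu$ at $M$ as well. Then $|Y_{k+1,i}-Y_{k,i}|\le\nu_{k,i}$ and $\nu_{k,i}\in[c_{(i)},\rho c_{(i)}]$ for every $k$. Moreover,

$$Q:=\sum_{k,i}\nu_{k,i}|m_i(Y_k)|\le2\sum_{0\le k<M}\sum_ia_{k,i}\big(|m_{k,i}|+|m_{k+1,i}|\big)\le4P(M)+2\bar L\omega^2dM.\tag{12}$$

In case (i), Lemma A.3 with $v_i=\rho c_{(i)}$ gives

$$\mathcal E(Y)\le C\rho(1+\ln\kappa)\,Q/\mu.$$

In case (ii), $m(Y)=\mu Y+e(Y)$. Apply Lemma A.4 to each coordinate, with $x_k=Y_{k,i}$ and $y_k=-e_i(Y_k)/\mu$. Summing over $i$ gives

$$\mathcal E(Y)\le C\ell\,Q/\mu+C\ell^2(\bar\delta/\mu)^2\,\mathcal E(Y).$$

For small $c$, the last term can be absorbed, so $\mathcal E(Y)\le C\ell\,Q/\mu$.

In both cases, (11) yields $|W|\le Q/64$ once the universal constant $c$ is small enough. With (10) and (12), this gives

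$$P(T)\le\tfrac18P(2T)+2S(2T)+CL\omega^2dT\qquad\text{for every integer }T\ge1.$$

**Conclusion.** Iterate this inequality. By the crude bound, $8^{-j}P(2^jT)\to0$. Taking expectations and using (9), we obtain

$$\mathbb E\,P(T)\le C\omega LdR^2+CT\big(L\omega^2d\sqrt N+\omega\sigma\big).$$

For $K\ge R$, we have $\sum_{k<K}\|m(x^{(k)})\|_1\le P(2K)$. Using $R^2\le2D^2+2$ and undoing the scaling proves (2).

For (3), note that with exact gradients (2) applies from the start of any epoch. Suppose that such an iterate has $\ell_\infty$ distance $D_j$ from $x^\circ$. Apply (2) with

$$K_j=2+\lceil C_1\kappa\omega dD_j/\alpha\rceil,$$

where $C_1$ is a large universal constant. Since $\|x-x^\circ\|_\infty\le2\|m(x)\|_1/\mu$, one of the next $K_j-1$ epochs starts at a distance

$$D_{j+1}\le D_j/2+F,\qquad F=C\alpha\kappa\omega^2d\sqrt N.$$

Thus $\limsup_jD_j\le2F$. Between these two epochs, each coordinate moves by at most $\alpha\omega K_j$. This proves (3). ∎

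## B Steering the Vote

Put

$$q=\lceil\rho^{1/4}\rceil,\qquad\gamma=\frac7{\ln q},\qquad\beta=\frac\gamma{\sqrt\rho}.$$

Choose $\rho_0$ so large that, for every $\rho\ge\rho_0$,

$$5\gamma<\tfrac12,\qquad192\,q/\rho\le\beta\le1.\tag{13}$$

Let $H\in\mathbb R^{q\times q}$ have entries $H_{ik}=1/(k-i)$ for $k\ne i$, and $H_{ii}=0$. Hilbert's inequality states that $\|H\|\le\pi$ (Hardy et al., 1952). This matrix is the classical example for the logarithmic growth of triangular truncation.

We will make the vote follow the field

$$V(u,w)=\big(u+\gamma Hu,\ \ w-\beta u_1\mathbf 1\big),\qquad u\in\mathbb R^q,\quad w\in\mathbb R^\rho.\tag{14}$$

This means that an updated coordinate moves by $-\alpha\operatorname{sign}(V_i)$ when $V_i\ne0$, and by at most $\alpha$ otherwise.

### B.1 Realizing the Field by Convex Losses

The parameters consist of several copies $u^1,u^2,\dots$ of $u$, followed by $w$. For each $i$, the copies of $u_i$ form one block. Each $w_l$ is a block by itself. We start with all copies equal.

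**Part (a).** Use three copies, and for $j\in\{1,2,3\}$ let

$$f_j(x)=\tfrac12\|x\|^2+\gamma\sum_{c\ne j}\langle u^c,Hu^j\rangle-\beta u_1^j\sum_lw_l.$$

The perturbation couples $u^j$ bilinearly to the remaining variables. Therefore

$$\|\nabla^2f_j-I\|\le\gamma\sqrt{2\pi^2+1}\le5\gamma\le140/\ln\rho.$$

By (13), each loss is strongly convex with minimizer $0$. Give the three losses to groups of sizes $(n-1)/2$, $(n-1)/2$ and $1$. Any two groups form a majority.

Suppose that all copies equal $u$. On copy $c$, the two groups $j\ne c$ report $u+\gamma Hu$. On $w$, all groups report $w-\beta u_1\mathbf 1$. Where the two agreeing groups report zero, the third group decides, and its derivative does not depend on $c$. The copies therefore stay equal, and the vote follows (14).

**Part (b).** Use $n$ copies. Let $\bar u^{-j}$ be the average of the copies other than $u^j$, and put

$$f_j(x)=\tfrac12\|x\|^2+\gamma\langle u^j,H\bar u^{-j}\rangle-\mathbf 1_{\{j=1\}}\,\beta\,\bar u^{-1}_1\sum_lw_l+\langle\zeta_j,x\rangle.$$

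The perturbation couples $(u^j,w)$ bilinearly to the other copies. Averaging those copies has operator norm $(n-1)^{-1/2}$. Therefore

$$\|\nabla^2f_j-I\|\le\frac{\gamma\sqrt{\pi^2+1}}{\sqrt{n-1}}\le\frac{5\gamma}{\sqrt n}\le\frac{140}{\sqrt n\ln\rho}.$$

Designate agent $j$ for the coordinates of $u^j$, and agent $1$ for those of $w$. In each coordinate, let the linear coefficient $\zeta_j$ be $0$ for the designated agent, $+\Lambda$ for half of the others, and $-\Lambda$ for the rest.

Choose $\Lambda$ larger than the absolute value of every partial derivative of the quadratic parts on the box $\|x\|_\infty\le256Z/\beta$. In this box the other votes cancel, and the designated agent decides. The copies stay equal, and the vote again follows (14).

### B.2 One Sweep

**Lemma B.1.** *Let $a\ge\alpha\rho$ and $b\in\{3a,6a\}$, and suppose that every $u_i$ lies in $[2a,4a]$. There is a sequence of at most $12qa/(\alpha\rho)$ epochs, each updating every block between $1$ and $\rho$ times, after which every $u_i$ is within $a/2$ of $-b$. During these epochs:*

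- *$\|u\|_\infty\le7a$, and all but at most one of the $u_i$ have $|u_i|\ge a$;*
- *each $w_l$ moves by at most $12qa/\rho\le\beta a/16$.*

*The same holds with all signs reversed.*

*Proof.* Give the coordinates $i=1,\dots,q$ one turn each, in this order. In every epoch of the turn of $i$, first update each other block once. Then update $u_i$ up to $\rho$ times, ending the turn as soon as $u_i\le-b$.

We argue by induction on the steps. While the stated number of epochs has not been exceeded, each coordinate moves by at most $12qa/\rho\le a/4$ outside its own turn. During the turn of $i$, we thus have $u_k\ge a$ for $k>i$ and $u_k\le-a$ for $k<i$. Consequently,

$$(Hu)_i\ge a\sum_{k\ne i}\frac1{|k-i|}\ge a\sum_{h=1}^{q-1}\frac1h>a\ln q.$$

Hence $V_i>u_i+7a>0$ throughout the turn, and every update lowers $u_i$ by $\alpha$.

The distance to be covered is at most $4.25a+6a$. The turn therefore takes at most $10.25a/(\alpha\rho)+1\le12a/(\alpha\rho)$ epochs, which closes the induction. The final error is at most $a/4+\alpha\le a/2$. The listed bounds follow from the same estimates and (13). The reversed statement holds because $V$ is odd. ∎

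### B.3 Proof of Theorem 3.5

Start from $u=3a_0\mathbf 1$ and $w=0$, where $a_0=\alpha\rho$. Say that $u$ has *amplitude $a$* if its entries have a common sign and absolute values in $[2.5a,3.5a]$. A sweep with $b=6a$ reverses the sign and doubles the amplitude. A sweep with $b=3a$ reverses the sign and keeps the amplitude.

**Divergence.** In part (a), repeat doubling sweeps forever. By Lemma B.1, $\|x^t\|\to\infty$.

**Reaching a target.** Let $\|z\|_\infty\le Z$ and $\alpha\le Z/\rho$. In part (a), this is arranged by taking $Z=\max(\|z\|_\infty,\alpha\rho)$.

Double until the amplitude first satisfies $\beta a\ge16Z$. Then $a\le32Z/\beta$. Put $h=\beta a/2$, so that

$$\|z\|_\infty\le h/8,\qquad\alpha\rho\le h/8.$$

The amplitudes of the earlier sweeps sum to less than $a$, so $\|w\|_\infty\le h/8$. By symmetry, assume that $u$ is positive. We proceed in three stages.

1. Run $\lceil h/(\alpha\rho)\rceil$ epochs that update every $w_l$ exactly $\rho$ times and every $u_i$ once. The $u_i$ move by at most $h/\rho+\alpha\le a/4$, so they stay in $[2a,4a]$. Throughout, $w_l\le5h/4<\beta u_1$, so every update raises $w_l$. At the end, $w_l\in[7h/8,10h/8]$.

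2. Run a sweep with $b=3a$. Now $u_1\le-2.5a$, and $w_l-z_l\in[5h/8,12h/8]$ for all $l$.

3. Let $n_l$ be an integer nearest to $(w_l-z_l)/\alpha$, and let $E=\lfloor h/(2\alpha)\rfloor$. Then $E\le n_l\le2h/\alpha\le\rho E$. Run $E$ epochs that update each $u_i$ once per epoch. Give $w_l$ a total of $n_l$ updates, between $1$ and $\rho$ per epoch. The coordinate $u_1$ moves by at most $h/2\le a/4$, so $\beta u_1\le-4h<w_l$ throughout. Every update therefore lowers $w_l$.

At the end, $|w_l-z_l|\le\alpha/2$ for all $l$. The order can then be continued cyclically.

**Oscillation.** In part (b), reach the same amplitude $a\ge16Z/\beta$ and repeat sweeps with $b=3a$ forever. The coordinate $u_1$ exceeds $Z$ and falls below $-Z$ infinitely often. Each $w_l$ only moves toward $\beta u_1$, so $|w_l|\le7\beta a+\alpha$.

The oscillating run, and each steering run up to the time it reaches its target, stay in the box $\|x\|_\infty\le8a\le256Z/\beta$. The losses of part (b) realize the field (14) on this box, which completes the proof. ∎
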